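# Optimal Last-Iterate Rates for Norm-Free Relaxed Algorithms for Split Equality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the constraint violations along self-adaptive iterations for systems of split equality problems in real Hilbert spaces. We show that the last iterate of the relaxed algorithms of Ha and Tuyen has no uniform rate. We then construct a step size that uses no operator norm, Lipschitz constant, distance estimate or final iteration number. If the system is consistent and the subgradients are bounded on bounded sets, then for every $n$ the $n$th iterate violates each constraint by at most $8GR/\sqrt{n+1}$. Here $G$ bounds the subgradients of that constraint alone, and $R$ is the initial distance to the solution set. This is optimal among subgradient methods, up to the factor 8. The iterates converge weakly, and a viscosity version converges strongly with violations of the same order. The same idea gives the order $n^{-1/2}$ at every iterate of the projected subgradient method for a Lipschitz convex function with unknown optimal value, on a set with a known diameter bound.

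**Keywords** Hilbert space · Split equality problem · Polyak step size · Last iterate

**Mathematics Subject Classification (2010)** 47J25 · 65K10 · 90C25

## 1 Introduction

Let $H_1$, $H_2$ and $H$ be real Hilbert spaces and put $\mathbb H:=H_1\times H_2$. For $i=1,\dots,N$, consider nonempty closed convex sets $C_i\subseteq H_1$ and $Q_i\subseteq H_2$, bounded linear operators $A_i:H_1\to H$ and $B_i:H_2\to H$, and vectors $b_i\in H$. The *system of split equality problems* (SSEP) of Tuyen [16] asks for a point of
$$\Omega:=\{(v,w)\in\mathbb H:\ v\in C_i,\ w\in Q_i,\ A_iv-B_iw=b_i,\ i=1,\dots,N\}.$$
It contains the split equality problem of Moudafi [11] and the split feasibility problem.

Ha and Tuyen [4] solve the SSEP by minimizing
$$U(v,w):=\frac12\sum_{i=1}^N\big[\|A_iv-B_iw-b_i\|^2+d(v,C_i)^2+d(w,Q_i)^2\big]$$
with the iteration
$$x_{n+1}=x_n-\rho_n\frac{2U(x_n)}{\|\nabla U(x_n)\|^2+\zeta_n}\nabla U(x_n),\qquad \rho_n\in[a,b]\subset(0,2),\quad 0\le\zeta_n\le\zeta.\tag{1.1}$$
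Like the rules of Polyak [14] and López et al. [9], this step size needs no operator norm. They prove weak convergence, and strong convergence after adding a viscosity term [10]. They also treat *relaxed* algorithms, in which sublevel sets are replaced by half-spaces built from subgradients, as in Yang [18].

These theorems do not say how nearly $x_n$ satisfies the system. For steps of Polyak type it is classical that the *best* of the first $n$ iterates has a residual of order $n^{-1/2}$, and He et al. [6] give best-iterate bounds under Hölder smoothness and growth conditions. But the residual is not monotone, and the *last* iterate is harder to control, even for one Lipschitz convex function.

- Standard diminishing steps give the order $n^{-1/2}\log n$ [15], and this is sharp for them [5].
- The logarithm can be removed if the final index is fixed in advance [7, 19, 20], or if averaging or momentum is added [13, 20].
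- No prescribed sequence of step sizes gives the order $n^{-1/2}$ for all $n$, by a theorem of Kornowski and Shamir [8].

In this paper we show that a self-adaptive step size alone gives the order $n^{-1/2}$ at every iterate. To our knowledge, this is new even for one function. The rule remembers the shortest Polyak step seen so far. It shortens that step further when a violation approaches twice a stored reference value. The main point, Lemma 2.3, is that convexity prevents this damping from stalling the method.

Suppose that $\Omega\ne\emptyset$, $C_i=\{c_i\le0\}$ and $Q_i=\{q_i\le0\}$, where $c_i$ and $q_i$ are convex and Lipschitz. With $R=d(x_0,\Omega)$, our iterates satisfy, for all $n$ and $i$,
$$c_i(v_n)\le\frac{8\operatorname{Lip}(c_i)R}{\sqrt{n+1}},\qquad q_i(w_n)\le\frac{8\operatorname{Lip}(q_i)R}{\sqrt{n+1}},\qquad \|A_iv_n-B_iw_n-b_i\|\le\frac{8\sqrt{\|A_i\|^2+\|B_i\|^2}\,R}{\sqrt{n+1}}.$$
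The algorithm knows none of these constants, and the bounds do not involve $N$. In contrast, the relaxed algorithms of [4] have no uniform last-iterate rate. No prescribed choice of their parameters, even outside the ranges in (1.1), gives a worst-case bound $o(n^{-1/3})$.

Section 3 treats general systems of convex inequalities and minimization with an unknown optimal value. Section 4 gives consequences for exact projections and smooth functions. Section 5 contains the relaxed algorithms and the matching lower bound. The negative results are in Section 6.

## 2 Preliminaries

We write $P_C$ for the metric projection onto $C$, $d(\cdot,C)$ for the distance to $C$, $B[p,r]$ for a closed ball, and $t^+:=\max\{t,0\}$. A continuous convex function on $\mathbb H$ is subdifferentiable everywhere and weakly lower semicontinuous [1]. A sequence $\{x_n\}$ is *Fejér monotone* with respect to $S$ if $\|x_{n+1}-p\|\le\|x_n-p\|$ for all $n$ and all $p\in S$.

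**Lemma 2.1** [1, Theorem 5.5] *If $\{x_n\}$ is Fejér monotone with respect to a nonempty set $S$ containing all its weak cluster points, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 2.2** [17] *Let $a_n\ge0$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_n\xi_n$, where $\beta_n\in[0,1]$, $\sum\beta_n=\infty$ and $\limsup\xi_n\le0$. Then $a_n\to0$.*

The next lemma is the new ingredient. Comparing an iterate with earlier ones is a device used by Shamir and Zhang [15]. The decomposition by levels, followed by integration over the level, is modelled on the proof of Gehring's lemma [2].

**Lemma 2.3** *Let $\sigma>0$ and $x_s,\dots,x_{e+1}\in\mathbb H$. For $s\le k\le e$, let $\|u_k\|\le1$, $\tau_k\in(-\infty,1]$ and $\ell_k:=\sigma\tau_k/4$. Suppose that $\tau_s=1$ and that, for $s\le m\le k\le e$,*

(a) $\|x_{k+1}-x_m\|^2\le\|x_k-x_m\|^2-2\ell_k\langle u_k,x_k-x_m\rangle+\frac54\ell_k^2$;

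(b) *$\langle u_k,x_k-x_m\rangle\ge\sigma(\tau_m-\tau_k)$ whenever $m<k$ and $\tau_{m+1},\dots,\tau_k<\tau_m$.*

*Then every $\tau_k$ is positive, and*
$$\sum_{k=s}^e\tau_k\ge\frac{e-s+1}{3}.$$

*Proof* We establish three claims.

**Claim 1** $\tau_{k+1}\ge\tau_k/\sqrt2>0$ for $s\le k<e$.

Assume inductively that $\tau_k>0$. Condition (a) with $m=k$ gives $\|x_{k+1}-x_k\|\le\sqrt5\,\sigma\tau_k/8$. If $\tau_{k+1}<\tau_k$, then (b) gives $\sigma(\tau_k-\tau_{k+1})\le\|x_{k+1}-x_k\|$. The claim follows because $1-\sqrt5/8>1/\sqrt2$.

**Claim 2** For every $\lambda\in(0,1)$,
$$\sum_{k:\ \tau_k<\lambda}\tau_k\Big(\lambda-\frac32\tau_k\Big)\le0.\tag{2.1}$$

Split the indices in this sum into maximal blocks of consecutive integers, and let $\{m+1,\dots,q\}$ be one block. Since $\tau_s=1$, we have $m\ge s$ and $\tau_m\ge\lambda$. Thus (b) applies to every $k$ in the block. Adding (a) for $k=m,\dots,q$ gives
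$$0\le\|x_{q+1}-x_m\|^2\le-\frac{\sigma^2}{2}\sum_{k=m+1}^q\tau_k(\lambda-\tau_k)+\frac{5\sigma^2}{64}\sum_{k=m}^q\tau_k^2.$$
By Claim 1, $\tau_m^2\le2\tau_{m+1}^2$. Therefore
$$\sum_{k=m+1}^q\tau_k(\lambda-\tau_k)\le\frac{15}{32}\sum_{k=m+1}^q\tau_k^2\le\frac12\sum_{k=m+1}^q\tau_k^2.$$
Summing over the blocks proves (2.1).

**Claim 3** The mean $\bar\tau$ of $\tau_s,\dots,\tau_e$ is at least $1/3$.

For $0<\tau\le1$,
$$\int_\tau^1\tau\Big(\lambda-\frac32\tau\Big)\frac{d\lambda}{\lambda^3}=1-\tau-\frac34(1-\tau^2)=\frac{(1-\tau)(1-3\tau)}4.$$
Multiplying (2.1) by $\lambda^{-3}$ and integrating over $(0,1)$, we get $\sum_k(1-\tau_k)(1-3\tau_k)\le0$. Jensen's inequality yields $(1-\bar\tau)(1-3\bar\tau)\le0$, so $\bar\tau\ge1/3$. □

## 3 Main Results

In this section $\mathbb H$ may be any real Hilbert space. Let $f_1,\dots,f_M:\mathbb H\to\mathbb R$ be continuous and convex, and assume that
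$$S:=\{x\in\mathbb H:\ f_j(x)\le0,\ j=1,\dots,M\}\ne\emptyset.$$
Then $0\notin\partial f_j(x)$ whenever $f_j(x)>0$.

We express the rates through a modulus, in the spirit of [3]. Given a closed ball $\mathcal B$ centered in $S$, put
$$\omega_j(r):=\sup\{f_j(x)^+:\ x\in\mathcal B,\ f_j(x)\le r\|g\|\text{ for some }g\in\partial f_j(x)\}.$$
If the subgradients of $f_j$ on $\mathcal B$ have norm at most $G_j$, then $\omega_j(r)\le G_jr$. The algorithms use neither $\omega_j$ nor $G_j$.

**Algorithm 1**

**Step 1.** Take any $x_0\in\mathbb H$. Put $\delta_{-1}:=+\infty$ and $n:=0$.

**Step 2.** For each $j$ with $f_j(x_n)>0$, take $g_{j,n}\in\partial f_j(x_n)$ and put $r_{j,n}:=f_j(x_n)/\|g_{j,n}\|$. Put $r_{j,n}:=0$ for the other $j$, and let $r_n:=\max_jr_{j,n}$.

- If $r_n\le\delta_{n-1}$, call $n$ a *record*. Put $\delta_n:=r_n$ and $\mu_{j,n}:=f_j(x_n)^+$ for all $j$.
- Otherwise put $\delta_n:=\delta_{n-1}$ and
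$$\mu_{j,n}:=\begin{cases}\max\{\mu_{j,n-1},f_j(x_n)\}&\text{if }r_{j,n}\le\delta_n,\\ \mu_{j,n-1}&\text{if }r_{j,n}>\delta_n.\end{cases}$$

**Step 3.** Let $J_n:=\{j:\ f_j(x_n)>0,\ r_{j,n}\ge\delta_n\}$. If $J_n=\emptyset$, put $u_n:=0$ and $t_n:=1$. Otherwise choose $j\in J_n$ minimizing $\mu_{j,n}/f_j(x_n)$ and put
$$u_n:=\frac{g_{j,n}}{\|g_{j,n}\|},\qquad t_n:=\min\Big\{1,\frac{\mu_{j,n}}{f_j(x_n)}\Big\}.$$
In both cases put
$$\tau_n:=2t_n-1,\qquad\ell_n:=\frac{\delta_n\tau_n}{8},\qquad y_n:=x_n-\ell_nu_n.$$

**Step 4.** Put $x_{n+1}:=y_n$, increase $n$ by one and return to Step 2.

Besides the current point, only $M+1$ numbers are carried from one iteration to the next. Multiplying each $f_j$ by its own positive constant does not change the iterates.

**Theorem 3.1** *Let $R:=d(x_0,S)$ and $\mathcal B:=B[P_Sx_0,R]$. The sequence generated by Algorithm 1 is Fejér monotone with respect to $S$, and for all $n$ and $j$,*
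$$f_j(x_n)\le2\omega_j(\delta_n),\qquad\delta_n\le\frac{4R}{\sqrt{n+1}}.\tag{3.1}$$
*Moreover, the following hold.*

(i) *If the subgradients of each $f_j$ on $\mathcal B$ have norm at most $G_j$, then $\{x_n\}$ converges weakly to a point of $S$, and*
$$f_j(x_n)\le\frac{8G_jR}{\sqrt{n+1}}\quad\text{for all }n\text{ and }j.$$

(ii) *Suppose that $d(x_n,S)\le Kr_n^\beta$ for all $n$, where $K\ge1$ and $0<\beta\le1$. Then $\{x_n\}$ converges strongly to some $p\in S$, and $\|x_n-p\|\le2K\delta_n^\beta$. Here*
$$\delta_n\le4R\Big(1-\frac1{16K^2}\Big)^{n/2}\ \text{ if }\beta=1,\qquad\delta_n=O\big(n^{-1/(2-2\beta)}\big)\ \text{ if }\beta<1.$$

*Proof* A *stage* consists of a record and all later indices before the next record. The sequence $\{\delta_n\}$ is nonincreasing. Within a stage, $\delta_n$ is constant and each $\mu_{j,n}$ is nonnegative and nondecreasing. Also $0\le t_n\le1$, with $t_n=1$ at every record.

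We first observe that
$$t_nf_j(x_n)\le\mu_{j,n}\quad\text{for all }j\text{ and }n.\tag{3.2}$$
For $j\in J_n$ this follows from the definition of $t_n$. For $j\notin J_n$, Step 2 gives $f_j(x_n)^+\le\mu_{j,n}$.

**Claim 1** Every $\tau_n$ is positive, and the mean of $\tau_n$ over any initial segment of a stage is at least $1/3$.

Let $\delta$ be the value of $\delta_n$ on the stage. If $\delta=0$, the iterates have stopped at a point of $S$ and $\tau_n=1$. Otherwise we apply Lemma 2.3 with $\sigma=\delta/2$. Condition (a) follows by expanding the square.

For (b), let $m<k$ lie in the stage with $\tau_k<\tau_m$. Then $0\le t_k<t_m\le1$, so an index $j\in J_k$ was chosen at time $k$. By (3.2),
$$t_mf_j(x_m)\le\mu_{j,m}\le\mu_{j,k}=t_kf_j(x_k).$$
The subgradient inequality now gives
$$\langle u_k,x_k-x_m\rangle\ge\frac{f_j(x_k)-f_j(x_m)}{\|g_{j,k}\|}\ge r_{j,k}\Big(1-\frac{t_k}{t_m}\Big)\ge\delta(t_m-t_k)=\sigma(\tau_m-\tau_k).$$
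Hence Lemma 2.3 applies.

**Claim 2** If $J_n\ne\emptyset$ and $p\in S$, then
$$\|y_n-p\|^2\le\|x_n-p\|^2-\frac{15}{64}\delta_n^2\tau_n.\tag{3.3}$$

For the chosen index $j$ we have $\langle u_n,x_n-p\rangle\ge r_{j,n}\ge\delta_n$. So the squared distance decreases by at least $2\ell_n\delta_n-\ell_n^2$. Since $0<\tau_n\le1$, this proves (3.3).

In Algorithm 1, $J_n=\emptyset$ forces $\delta_n=0$. Thus (3.3) holds for every $n$, and $\{x_n\}$ is Fejér monotone and stays in $\mathcal B$.

**Claim 3** $f_j(x_n)\le2\omega_j(\delta_n)$.

We may assume that $f_j(x_n)>0$. Claim 1 gives $t_n>1/2$, so $f_j(x_n)\le2\mu_{j,n}$ by (3.2). By Step 2, $\mu_{j,n}=f_j(x_m)$ for some $m\le n$ in the same stage with $r_{j,m}\le\delta_n$. Since $x_m\in\mathcal B$, we get $\mu_{j,n}\le\omega_j(\delta_n)$.

**Claim 4** For every record $s$,
$$\sum_{k\ge s}\delta_k^2\le16\,d(x_s,S)^2.\tag{3.4}$$

The set $\{s,\dots,n\}$ is a disjoint union of initial segments of stages. Claim 1 and (3.3) with $p=P_Sx_s$ give
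$$\frac5{64}\sum_{k=s}^n\delta_k^2\le\frac{15}{64}\sum_{k=s}^n\delta_k^2\tau_k\le d(x_s,S)^2,$$
which implies (3.4).

Taking $s=0$ gives $(n+1)\delta_n^2\le16R^2$. This proves (3.1) and the estimate in (i). Under the hypothesis of (i), weak lower semicontinuity shows that all weak cluster points lie in $S$. Lemma 2.1 then gives weak convergence.

For (ii), put $T_n:=\sum_{k\ge n}\delta_k^2$ and let $s$ be the last record not exceeding $n$. Since $r_s=\delta_n$,
$$d(x_n,S)\le d(x_s,S)\le K\delta_n^\beta,\qquad T_n\le T_s\le16K^2\delta_n^{2\beta}.$$
Fejér monotonicity gives $\|x_k-x_n\|\le2d(x_n,S)$ for $k\ge n$. Hence $x_n$ converges strongly to some $p\in S$, and $\|x_n-p\|\le2K\delta_n^\beta$. Furthermore,
$$T_n-T_{n+1}=\delta_n^2\ge\big(T_n/(16K^2)\big)^{1/\beta}.$$
For $\beta=1$, the rate follows from $\delta_n^2\le T_n$ and $T_0\le16R^2$. For $\beta<1$, we may assume that all $T_n$ are positive. By convexity of $t\mapsto t^{1-1/\beta}$, the quantity $T_n^{1-1/\beta}$ increases at each step by at least $(1/\beta-1)(16K^2)^{-1/\beta}$. Thus $T_n=O(n^{-\beta/(1-\beta)})$, and we conclude from $n\delta_n^2\le2T_{\lfloor n/2\rfloor}$. □

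We next add a viscosity term. Let $h:\mathbb H\to\mathbb H$ be a contraction with constant $\theta\in[0,1)$, and let $p_*$ be the unique fixed point of $P_S\circ h$.

**Algorithm 2** Fix any $\eta>0$ and run Algorithm 1 with two changes.

**Step 2.** At a record, put $\delta_n:=\max\{r_n,\eta/\sqrt{n+1}\}$.

**Step 4.** Put $x_{n+1}:=\alpha_nh(x_n)+(1-\alpha_n)y_n$, where
$$\alpha_n:=\min\Big\{\frac1{n+1},\frac{\ell_n^2}{4\Delta_n^2}\Big\},\qquad\Delta_n:=\eta+\|h(x_n)-x_0\|+\max_{m\le n}\|x_m-x_0\|.$$

**Theorem 3.2** *Let $R_*:=\max\{\|x_0-p_*\|,\|h(p_*)-p_*\|/(1-\theta)\}$. Suppose that the subgradients of each $f_j$ on $\mathcal B:=B[p_*,R_*]$ have norm at most $G_j$. Then the sequence generated by Algorithm 2 converges strongly to $p_*$, and*
$$f_j(x_n)\le\frac{26\,G_j(R_*+\eta)}{\sqrt{n+1}}\quad\text{for all }n\text{ and }j.\tag{3.5}$$

*Proof* By induction, $\{\delta_n\}$ is nonincreasing and $\delta_n\ge\eta/\sqrt{n+1}$. Inequality (3.2) and the remarks preceding it remain valid. If $J_n=\emptyset$, then $y_n=x_n$, $n$ is a record and $\delta_n=\eta/\sqrt{n+1}$. Put $a_n:=\|x_n-p_*\|^2$.

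**Claim 1** $0<\tau_n\le1$ and $\sum_{k=0}^n\tau_k\ge(n+1)/3$.

For $m\le k$, convexity of the squared norm gives
$$\|x_{k+1}-x_m\|^2\le\|y_k-x_m\|^2+\alpha_k\Delta_k^2\le\|y_k-x_m\|^2+\frac{\ell_k^2}4.$$
This implies condition (a) of Lemma 2.3. Condition (b) is verified exactly as in Theorem 3.1. We apply the lemma on each stage and add. In particular, (3.3) still holds whenever $J_n\ne\emptyset$.

**Claim 2** Estimate (3.5) holds.

We have $\|y_n-p_*\|\le\|x_n-p_*\|$ and $h(\mathcal B)\subseteq\mathcal B$. Hence $x_n$ and $h(x_n)$ stay in $\mathcal B$. Claim 3 in the proof of Theorem 3.1 applies without change and gives $f_j(x_n)\le2G_j\delta_n$.

Next, $a_{k+1}\le\|y_k-p_*\|^2+R_*^2/(k+1)$. Whether or not $J_k$ is empty, it follows that
$$\frac{15}{64}\delta_k^2\tau_k\le a_k-a_{k+1}+\frac{R_*^2+\eta^2}{k+1}.$$
Multiply by $k+1$ and sum. Since $\sum_{k=0}^n(k+1)(a_k-a_{k+1})\le\sum_{k=0}^na_k$, we obtain
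$$\frac{15}{64}\,\delta_n^2\sum_{k=0}^n(k+1)\tau_k\le(n+1)(2R_*^2+\eta^2).$$
By Claim 1,
$$\sum_{k=0}^n(k+1)\tau_k\ge\sum_{k=0}^n\tau_k\sum_{m=0}^k\tau_m\ge\frac12\Big(\sum_{k=0}^n\tau_k\Big)^2\ge\frac{(n+1)^2}{18}.$$
Therefore $\delta_n\le13(R_*+\eta)/\sqrt{n+1}$, and (3.5) follows.

**Claim 3** $\sum\alpha_n=\infty$.

The sequence $\{\Delta_n\}$ is bounded and $\ell_n^2\ge\eta^2\tau_n^2/(64(n+1))$. So $\alpha_n$ is at least a fixed positive multiple of $\tau_n^2/(n+1)$. If $\sum\alpha_n$ were finite, Kronecker's lemma would give $(n+1)^{-1}\sum_{k\le n}\tau_k^2\to0$. But Claim 1 shows that these means are at least $1/9$.

**Claim 4** $x_n\to p_*$.

By (3.5), all weak cluster points of $\{x_n\}$ lie in $S$. Since $p_*=P_Sh(p_*)$, we get $\limsup\langle h(p_*)-p_*,x_n-p_*\rangle\le0$. Moreover,
$$\begin{aligned}a_{n+1}&\le\|\alpha_n(h(x_n)-h(p_*))+(1-\alpha_n)(y_n-p_*)\|^2+2\alpha_n\langle h(p_*)-p_*,x_{n+1}-p_*\rangle\\&\le(1-(1-\theta)\alpha_n)a_n+2\alpha_n\langle h(p_*)-p_*,x_{n+1}-p_*\rangle.\end{aligned}$$
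Lemma 2.2 finishes the proof. □

Lemma 2.3 also applies when the optimal value is unknown. Let $X\subset\mathbb H$ be a nonempty closed convex set of diameter at most $\Delta$, where $\Delta>0$ is given. Let $f:\mathbb H\to\mathbb R$ be continuous and convex.

**Algorithm 3**

**Step 1.** Take any $x_0\in X$ and put $n:=0$.

**Step 2.** Take $g_n\in\partial f(x_n)$ and stop if $g_n=0$. Let $T$ be the power of two with $T\le n+1<2T$, and put
$$\sigma_T:=\frac{2\Delta}{\sqrt T},\quad\Gamma_n:=\max_{k\le n}\|g_k\|,\quad\mu_n:=\min_{T-1\le k\le n}f(x_k),\quad\tau_n:=1-\frac{f(x_n)-\mu_n}{\sigma_T\Gamma_n}.$$

**Step 3.** Put
$$x_{n+1}:=P_X\Big(x_n-\frac{\sigma_T\tau_n}4\,\frac{g_n}{\|g_n\|}\Big),$$
increase $n$ by one and return to Step 2.

**Theorem 3.3** *If the subgradients of $f$ on $X$ have norm at most $G$, then all step sizes in Algorithm 3 are positive, and every iterate satisfies*
$$f(x_n)-\min_Xf\le\frac{14\,G\Delta}{\sqrt{n+1}}.$$

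*Proof* Let $p$ minimize $f$ on $X$. Call $\{T-1,\dots,2T-2\}$ stage $T$. On it, put $u_k:=g_k/\|g_k\|$ and $\ell_k:=\sigma_T\tau_k/4$. We have $\tau_{T-1}=1$, and condition (a) of Lemma 2.3 holds because $P_X$ is nonexpansive.

For (b), suppose that $\tau_{m+1},\dots,\tau_k<\tau_m\le1$. None of the indices $m+1,\dots,k$ produces a new minimum, so $\mu_k=\mu_m$. Since $\Gamma_m\le\Gamma_k$,
$$0<\sigma_T(\tau_m-\tau_k)\le\frac{f(x_k)-f(x_m)}{\Gamma_k}\le\langle u_k,x_k-x_m\rangle.$$
Thus $\tau_k>0$, and $\sum\ell_k\ge\sigma_TT/12$ over a complete stage.

Let $e:=2T-2$. Adding the inequalities $\|x_{k+1}-p\|^2\le\|x_k-p\|^2-2\ell_k(f(x_k)-f(p))/G+\ell_k^2$ over the stage gives
$$\frac{\mu_e-f(p)}G\le\frac{\Delta^2+\sum\ell_k^2}{2\sum\ell_k}\le\frac{6\Delta^2}{\sigma_TT}+\frac{\sigma_T}8.$$
Also $f(x_{e+1})\le f(x_e)+G\ell_e\le\mu_e+G\sigma_T$. If $n$ lies in stage $2T$, then $\tau_n>0$ gives $f(x_n)\le f(x_{e+1})+G\sigma_{2T}$. Hence
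$$\frac{f(x_n)-f(p)}G\le\frac{3\Delta}{\sqrt T}+\Big(\frac18+1+\frac1{\sqrt2}\Big)\sigma_T\le\frac{7\Delta}{\sqrt T}.$$
Since $n+1<4T$, the assertion follows. It is immediate for $n=0$ and at a point where the algorithm stops. □

## 4 Corollaries

Assume that $\Omega\ne\emptyset$ and put $R:=d(x_0,\Omega)$.

First take $M=1$ and $f_1=\sqrt{2U}$. This is the Euclidean norm of a vector of nonnegative convex functions, so it is convex. It is $\sqrt L$-Lipschitz, where $L:=N+\sum_i(\|A_i\|^2+\|B_i\|^2)$. As long as $U(x_n)>0$, Algorithm 1 is iteration (1.1) with a new step size:
$$x_{n+1}=x_n-\frac{U(x_s)}{4\|\nabla U(x_s)\|}\min\Big\{1,\,2\sqrt{\frac{U(x_s)}{U(x_n)}}-1\Big\}\frac{\nabla U(x_n)}{\|\nabla U(x_n)\|}.\tag{4.1}$$
Here $s\le n$ is the latest index at which $U(x_s)/\|\nabla U(x_s)\|$ is smallest.

**Theorem 4.1** *The sequence (4.1) converges weakly to a point of $\Omega$, and $U(x_n)\le32LR^2/(n+1)$ for all $n$.*

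To remove the dependence on $N$, we apply Theorem 3.1 to each constraint separately.

**Theorem 4.2** *Apply Algorithm 1 to the $3N$ functions $d(v,C_i)$, $d(w,Q_i)$ and $\|A_iv-B_iw-b_i\|$. Then $x_n=(v_n,w_n)$ converges weakly to a point of $\Omega$. For all $n$ and $i$, both $d(v_n,C_i)$ and $d(w_n,Q_i)$ are at most $8R/\sqrt{n+1}$, and*
$$\|A_iv_n-B_iw_n-b_i\|\le\frac{8\sqrt{\|A_i\|^2+\|B_i\|^2}\,R}{\sqrt{n+1}}.\tag{4.2}$$

The same rule also attains at the last iterate the following orders, which [6, Theorem 4.1] gives for the best iterate of Polyak's method.

**Theorem 4.3** *Let $f:\mathbb H\to\mathbb R$ be convex and differentiable, with $\min f=0$ attained on $S\neq\emptyset$. Suppose that $\|\nabla f(x)-\nabla f(y)\|\le L_\nu\|x-y\|^\nu$ for all $x,y$, where $0<\nu\le1$. Then Algorithm 1, applied to $f$, satisfies*
$$f(x_n)\le4L_\nu\Big(\frac{4\,d(x_0,S)}{\sqrt{n+1}}\Big)^{1+\nu}.$$
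*Suppose in addition that $f\ge\kappa\,d(\cdot,S)^q$ on the ball $\mathcal B$ of Theorem 3.1, with $\kappa>0$. If $q=1+\nu$, then $f(x_n)\to0$ linearly. If $q>1+\nu$, then*
$$f(x_n)=O\big(n^{-q(1+\nu)/(2(q-1-\nu))}\big).$$

*Proof* Let $0<f(x)\le r\|g\|$, where $g=\nabla f(x)$. Then
$$0\le f\Big(x-2r\frac g{\|g\|}\Big)\le f(x)-2r\|g\|+\frac{L_\nu(2r)^{1+\nu}}{1+\nu}\le-f(x)+2L_\nu r^{1+\nu}.$$
Thus $\omega_1(r)\le2L_\nu r^{1+\nu}$, and (3.1) gives the first bound. The growth condition gives $\kappa\,d(x_n,S)^q\le2L_\nu r_n^{1+\nu}$. Hence Theorem 3.1 (ii) applies with $\beta=(1+\nu)/q$. □

## 5 Relaxed Iterative Algorithms

Now let $C_i=\{v:c_i(v)\le0\}$ and $Q_i=\{w:q_i(w)\le0\}$. As in [4], the functions $c_i$ and $q_i$ are finite, lower semicontinuous and convex, with subdifferentials bounded on bounded sets. They are therefore continuous.

We apply Section 3 to the $3N$ functions
$$c_i(v),\qquad q_i(w),\qquad\|A_iv-B_iw-b_i\|.\tag{5.1}$$
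If $z:=A_iv-B_iw-b_i\ne0$, the last function has gradient $(A_i^*z,-B_i^*z)/\|z\|$. So an iteration uses the same evaluations as Algorithms 5 and 6 of [4]. Theorems 3.1 and 3.2 give the following result.

**Theorem 5.1** *Assume that $\Omega\ne\emptyset$ and put $R:=d(x_0,\Omega)$.*

(i) *Algorithm 1, applied to (5.1), converges weakly to a point of $\Omega$. For all $n$ and $i$, estimate (4.2) holds and*
$$c_i(v_n)\le\frac{8G_i^cR}{\sqrt{n+1}},\qquad q_i(w_n)\le\frac{8G_i^qR}{\sqrt{n+1}},$$
*where $G_i^c$ and $G_i^q$ bound the subgradients of $c_i$ and $q_i$ on $B[P_\Omega x_0,R]$.*

(ii) *Algorithm 2, applied to (5.1), converges strongly to $p_*=P_\Omega h(p_*)$. The same estimates hold with $8R$ replaced by $26(R_*+\eta)$ and with the subgradient bounds taken on $B[p_*,R_*]$.*

**Remark 5.1** The bound in (i) is optimal up to the factor 8, by the classical example going back to [12]. On $\mathbb R^{n+1}$, let $c(v):=\max_jv^{(j)}+R/\sqrt{n+1}$ and $v_0=0$, and use coordinate vectors as subgradients. Then $c$ is 1-Lipschitz and $d(v_0,\{c\le0\})=R$. Any point $v_n$ in the span of $n$ such subgradients has a zero coordinate, so $c(v_n)\ge R/\sqrt{n+1}$. We do not claim optimality in Section 4, where methods with momentum can exploit smoothness.

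**Remark 5.2** If $\Omega$ may be empty, Algorithm 3 can be applied to the maximum of the functions (5.1). At every iterate, the largest violation is then within $O(n^{-1/2})$ of its minimum over $X$. Inconsistent data arise easily. In [4, Example 6.2], for instance, the equalities force $v=w=0$, whereas $0\notin Q_i$.

## 6 Examples

We now examine the algorithms of [4]. Take $N=1$, $A_1=B_1=0$, $b_1=0$, $q_1\equiv-1$, $h=0$ and $x_0=0$, and write $c:=c_1$. Algorithms 5 and 6 of [4] reduce to
$$v_{n+1}=(1-\alpha_n)\Big(v_n-\gamma_nr_n\frac{g_n}{\|g_n\|}\Big),\qquad r_n=\frac{c(v_n)^+}{\|g_n\|},\qquad\gamma_n=\frac{\rho_nr_n^2}{r_n^2+\zeta_n}.\tag{6.1}$$
Here $g_n\in\partial c(v_n)$, the subgradient step is omitted if $c(v_n)\le0$, and $\alpha_n=0$ in Algorithm 5.

Let $W_n$ be the supremum of $c(v_n)$ over all Euclidean spaces, all 1-Lipschitz convex $c$ with $d(0,\{c\le0\})\le2$, and all choices of subgradients. On this class, Algorithm 1 above guarantees $c(v_n)\le16/\sqrt{n+1}$.

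**Example 6.1** *For all prescribed sequences $\rho_n>0$, $\zeta_n\ge0$ and $\alpha_n\in[0,1)$,*
$$\limsup_{n\to\infty}n^{1/3}W_n>0.$$
*If $\inf\rho_n>0$, $\sup\zeta_n<\infty$ and $\alpha_n\to0$, as in [4], then $\liminf W_n>0$.*

Put $\lambda_n:=(1-\alpha_n)\rho_n/(1+\zeta_n)$. Fix $n\ge1$ and let
$$\varepsilon:=\frac1{2\sqrt n},\qquad\xi:=\varepsilon\Big(\prod_{k<n}(1-\alpha_k)\Big)\min_{k<n}\frac{\rho_k\varepsilon^2}{\varepsilon^2+\zeta_k}.$$
Choose $\varepsilon=\varepsilon_n<\varepsilon_{n-1}<\dots<\varepsilon_0<\varepsilon+\min\{\varepsilon,\xi\}$. For $v=(z_0,\dots,z_{n-1},s,t)$, define
$$c(v):=\max\Big\{z_0+\varepsilon_0,\ \dots,\ z_{n-1}+\varepsilon_{n-1},\ \varepsilon_n(1+s),\ \frac{t-s}{\sqrt2}\Big\}.\tag{6.2}$$
This function is 1-Lipschitz. It vanishes at $(-\varepsilon_0,\dots,-\varepsilon_{n-1},-1,-1)$, which has norm less than 2.

By induction, at time $k\le n$ the coordinates $z_0,\dots,z_{k-1}$ are at most $-\xi$, and all other coordinates are zero. Indeed, in this state the piece containing $\varepsilon_k$ is the unique maximal one. For $k<n$, the step moves $z_k$ by $-\gamma_k\varepsilon_k$, and the definition of $\xi$ keeps $z_k\le-\xi$ up to time $n$.

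At time $n$ we have $r_n=1$, so the next point has $s=-\lambda_n$ and $t=0$. Therefore
$$W_{n+1}\ge\lambda_n/\sqrt2,\tag{6.3}$$
which proves the second assertion.

For the first, put $\Lambda_n:=\sum_{k<n}\lambda_k$ and $m:=\lfloor2\Lambda_n\rfloor+1$. On $\mathbb R^m$, take $c(v):=\max_jv^{(j)}+m^{-1/2}$, with coordinate vectors as subgradients. The coordinates remain nonpositive, so $r_k\le m^{-1/2}$. Step $k$ thus lowers their sum by at most $\lambda_km^{-1/2}$. Since the largest coordinate is at least the mean,
$$W_n\ge\frac1{\sqrt m}\Big(1-\frac{\Lambda_n}m\Big)\ge\frac1{2\sqrt{2\Lambda_n+1}}.\tag{6.4}$$
If $W_n=o(n^{-1/3})$, then (6.3) gives $\Lambda_n=o(n^{2/3})$. This contradicts (6.4).

**Example 6.2** *For every positive sequence $\varepsilon_n\to0$, there is a 1-Lipschitz convex function $c$ on $\ell^2$, with $\{c\le0\}\ne\emptyset$, and a selection of subgradients with the following property. Every run of (6.1) with $\alpha_n=0$ and parameters as in (1.1) satisfies $\limsup c(v_n)/\varepsilon_n=\infty$.*

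For $m\ge1$, choose $n_m\ge1$ such that $\varepsilon_n\le16^{-m}$ for $n\ge n_m$, and put $e_m:=2^{-m}/\sqrt{n_m}$. Divide the coordinates into blocks $(z_{m,1},\dots,z_{m,n_m},s_m,t_m)$. Let $c$ be the supremum of all the functions
$$z_{m,k}+2e_m,\qquad e_m(1+2^ms_m),\qquad(t_m-s_m)/\sqrt2.$$
They are 1-Lipschitz and have a common zero in $\ell^2$. At each point their values tend to zero, so a positive supremum is attained. We then select the gradient of a maximal piece.

Each $v_n$ has finite support, so $c(v_n)>0$. The squared distance to a solution decreases by at least $\gamma_n(2-\gamma_n)r_n^2$ at step $n$. Hence $c(v_n)\le r_n\to0$.

The coordinates $s_m$ and $t_m$ stay zero until the middle piece of block $m$ is first selected. This must happen at some time $n$, since otherwise $c(v_n)\ge e_m$ forever. By that time each $z_{m,k}$ has been changed, so $n\ge n_m$. Then $r_n=2^{-m}$, and
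$$c(v_{n+1})\ge\frac{a\,8^{-m}}{\sqrt2\,(1+\zeta)}\ge\frac{a\,2^m}{\sqrt2\,(1+\zeta)}\,\varepsilon_{n+1}.$$
Letting $m\to\infty$ proves the assertion.

**Example 6.3** *With exact projections and $\zeta_n=0$, the choice allowed by [4, Remark 3.1], iteration (1.1) has no uniform last-iterate rate either.*

Use the construction (6.2) with $\alpha_k=\zeta_k=0$, and let $\varphi$ be the maximum of its first $n+1$ pieces. Take $N=3$, $A_i=B_i=0$, $b_i=0$ and $Q_i=H_2$. In $H_1=\mathbb R^{n+2}\times\mathbb R$, let
$$C_1:=\{(v,y):y\ge\vartheta\varphi(v)\},\quad C_2:=\{(v,y):-y\ge\vartheta\varphi(v)\},\quad C_3:=\{(v,y):t\le s\}.$$

At each of the points $v_0,\dots,v_n$ of Example 6.1, exactly one piece of $\varphi$ is maximal, and its gradient is $g_k$. For small $\vartheta>0$, the projections of $(v_k,0)$ onto $C_1$ and $C_2$ therefore coincide with the projections onto the half-spaces given by that piece. Also $(v_k,0)\in C_3$. At this point,
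$$2U=\frac{2\vartheta^2\varphi(v_k)^2}{1+\vartheta^2\|g_k\|^2},\qquad\nabla U=\frac{2\vartheta^2\varphi(v_k)}{1+\vartheta^2\|g_k\|^2}\,(g_k,0).$$
So (1.1) reproduces $v_0,\dots,v_{n+1}$. The last of these points is at distance $\rho_n/\sqrt2\ge a/\sqrt2$ from $C_3$, although $d(x_0,\Omega)\le2$.

**Remark 6.1** For $\rho_n=1$ and $\zeta_n=\alpha_n=0$, iteration (6.1) is Polyak's subgradient method for $c^+$. Examples 6.1 and 6.2 thus show that a last-iterate rate for that method, such as the order $n^{-1/4}$ reported in [20], requires more than bounded subgradients. In both examples the large violation follows a long step along a very small subgradient.
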